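# Exact Maximum Volume Clustering: The Optimal Approximation Ratio and the Price of Class Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum volume clustering* (MVC) ranks the two-way partitions of $n$ samples by the volumes of the corresponding orthants of an ellipsoid, but existing methods optimize a spectral surrogate. We ask how well the volume itself can be maximized, and determine the answer up to constant factors on the logarithmic scale. Let the *cost* of a partition be the negative logarithm of its relative volume. Firstly, if some partition has cost $\varepsilon n$ for a small $\varepsilon$, a log-determinant program finds one of cost $O(n(\varepsilon/\ln(1/\varepsilon))^{1/3})$, and improving this by more than a constant factor is NP-hard. Secondly, under the randomized gap exponential time hypothesis, the best polynomial-time approximation ratio is $\Theta(n^{2/3}/\ln n)$, and a ratio $r\ge2$ of smaller order takes time $\exp(\Theta(n/(r^{3/2}\sqrt{\ln r})))$. Thirdly, class balance has a sharp price. Against partitions whose clusters each hold a fraction $\beta$ of the samples, all these guarantees hold with any output balance below $\beta/2$. With any output balance above $\beta/2$, every polynomial ratio is NP-hard.

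**Keywords:** discriminative clustering, large volume principle, Gaussian orthant probability, log-determinant programming, hardness of approximation

## 1. Introduction

Discriminative clustering chooses the labeling of the data that a classifier would find easiest to explain. Under the *large volume principle* (Vapnik, 1982), a labeling is easy to explain if a large share of the hypotheses produce it. El-Yaniv et al. (2008) took the hypothesis space to be a data-dependent ellipsoid, so that each labeling owns one orthant of the ellipsoid. Niu et al. (2013) then proposed *maximum volume clustering* (MVC), which regards the partition with the largest orthant as the best one.

These works replace the volume by a Rayleigh quotient, on the grounds that large orthants should lie near long principal axes. Their theory concerns the resulting surrogate problems. This leaves a basic question: *how large an orthant can an efficient algorithm find?* The volume of any one orthant can be estimated in randomized polynomial time (Dyer et al., 1991), so the difficulty lies in the search. We know of no earlier approximation guarantee or inapproximability result for it.

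In this paper, we give a convex program that splits a random hypothesis into a *signal*, which fixes most labels, and a *noise*, which accounts for the volume. We establish three results:

- A *cube-root law*. An orthant of relative volume $e^{-\varepsilon n}$ guarantees that the program finds one of relative volume $\exp(-O(n(\varepsilon/\ln(1/\varepsilon))^{1/3}))$. An NP-hardness result matches this, including the logarithm.
- The *optimal trade-off* between running time and approximation ratio. In polynomial time the ratio for the log-volume is $\Theta(n^{2/3}/\ln n)$.
- A *sharp threshold for class balance*. The guarantees survive if the required cluster size is relaxed by any factor above two. No polynomial ratio is possible with a factor below two.

Section 2 defines the problem and Section 3 presents the algorithm. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses related works, and Section 7 concludes. Proofs are in the appendices.

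## 2. Exact Volume

Let $Q\in\mathbb{Q}^{n\times n}$ be symmetric and positive definite, with $n\ge3$, and let $\mathcal H_Q=\{h\mid h^\top Qh\le1\}$. The *relative volume* and the *cost* of a partition $y\in\{-1,+1\}^n$ are

$$
\mathcal P(y):=\frac{\operatorname{vol}\{h\in\mathcal H_Q\mid \operatorname{sign}(h)=y\}}{\operatorname{vol}\mathcal H_Q},\qquad \ell(y):=-\ln\mathcal P(y).
$$

Orthants are cones, so $\mathcal P(y)$ is also the probability that $\operatorname{sign}(h)=y$ under the Gaussian law $G:=\mathcal N(0,Q^{-1})$. Since $\mathcal P(y)=\mathcal P(-y)$, every cost is at least $\ln2$.

The largest orthant may put all samples into one cluster, so we allow a constraint on the cluster sizes. A partition is *$\beta$-balanced* if both clusters contain at least $\beta n$ samples. Let $\ell^*_\beta$ be the least cost of such a partition, which we assume exists.

**Definition 1** *Fix rational constants $0\le\beta'\le\beta\le1/2$. An $r$-approximation is a $\beta'$-balanced partition $y$ with $\ell(y)\le r\ell^*_\beta$. The pair $(\beta,\beta')$ is admissible if $\beta'<\beta/2$ or $\beta=\beta'=0$.*

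The case $\beta=0$ is the unconstrained problem. Algorithms may be randomized and must succeed with probability at least $2/3$. We write $\mathrm{poly}$ for a polynomial in the input length, and $\Phi$ for the standard normal distribution function.

**Remark 2** The soft-label problem of Niu et al. (2013, Equation (4)) minimizes $-2\|h\|_1+\gamma h^\top Qh$ over unit vectors. For fixed $\gamma>0$, even its global minimizer has no finite approximation ratio.

To see this, let $A$ be the Gram matrix of $(-10,0)$, $(-1,1)$ and $(-2,1)$, and let $Q=c(A+\varepsilon I_3)$. The minimizers do not depend on $\varepsilon$. As $c\to0$, they approach the normalized sign vectors that minimize $y^\top Ay$, namely $\pm(-1,1,1)/\sqrt3$. Now fix a small $c$ and let $\varepsilon\to0$. The direction of $h\sim G$ concentrates on the kernel of $A$, which is spanned by $(1,10,-10)$. Hence the returned cost diverges, while $\ell_0^*\to\ln2$.

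## 3. Signal–Noise Approximation

In this section, we formulate the convex program and then add class balance.

### 3.1 Basic Formulation

We draw $h=u+z$, with an independent signal $u\sim\mathcal N(0,M)$ and noise $z\sim\mathcal N(0,S)$. Given $u$, the Kullback–Leibler divergence of the law of $h$ from $G$ is $\frac12u^\top Qu+D(S)$, where

$$
D(S):=\tfrac12\left(\operatorname{tr}(QS)-n-\ln\det(QS)\right)\ge0.
$$

If the signal is $t$ times stronger than the noise in every coordinate, about $n/t$ labels remain uncertain. This suggests the convex program

$$
\begin{aligned}
\min_{M\succeq0,\;S\succ0}\quad & U_t(M,S):=\tfrac12\operatorname{tr}(QM)+D(S)+2n/t\\
\text{s.t.}\quad & M_{ii}\ge t^2S_{ii},\quad i=1,\ldots,n.
\end{aligned}\tag{1}
$$

### 3.2 Class Balance

Let $v_1,\ldots,v_n$ be vectors with Gram matrix $M$, and define

$$
d^{\pm}_{ij}(M):=\inf_{s\ge0}\|v_i\mp sv_j\|_2^2=\inf_{s\ge0}\left(M_{ii}\mp2sM_{ij}+s^2M_{jj}\right).
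$$

For every $i$ and both signs, we add the constraint

$$
\sum_{j=1}^n\min\{t^2S_{ii},\,d^\pm_{ij}(M)\}\ \ge\ \beta n\,t^2S_{ii}.\tag{2}
$$

It relaxes the requirement that each sample disagrees with $\beta n$ samples and agrees with $\beta n$ samples. The function $d^\pm_{ij}$ is an infimum of linear functions, so (2) is jointly convex in $(M,S)$.

A feasible signal may still be dominated by one direction that gives most samples the same label. We remove this effect by a *spreading step*. For an admissible pair with $\beta>0$, put

$$
\delta:=\tfrac12(\beta/2-\beta'),\qquad \alpha:=1-\beta+\delta\in(1/2,1),
$$

and call a set of indices *large* if it has at least $\alpha n$ elements. Let $\phi$ be the least angle such that $\{i\mid\angle(v_i,v_j)\le\phi\}$ is large for some $j$. With this $j$ and the standard basis vector $e_j$, set

$$
M':=\begin{cases}M & \text{if }\phi\ge\pi/4,\\ M-(1-\tan^2\phi)\,Me_je_j^\top M/M_{jj}&\text{otherwise.}\end{cases}\tag{3}
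$$

**Algorithm 1** (input: $Q$ and an admissible pair $(\beta,\beta')$)

1. For $t=1,\ldots,n$, solve (1) subject to (2) within additive error one. Keep the triple $(t,M,S)$ of least value.
2. If $\beta=0$, put $M'=M$ and $B=1$. Otherwise compute $M'$ from (3), and put $L=1600/\delta^2$ and $B=2L^2/\delta$.
3. Draw $h\sim\mathcal N(0,BM'+S)$ until $\operatorname{sign}(h)$ is $\beta'$-balanced, and return $\operatorname{sign}(h)$.

## 4. Approximation Guarantees

The first lemma shows that the objective of (1) bounds the cost after rounding.

**Lemma 3** *If $(M,S)$ is feasible for (1) and $h\sim\mathcal N(0,M+S)$, then $\mathbb E\,\ell(\operatorname{sign}h)\le U_t(M,S)$.*

The second goes in the opposite direction. Every large orthant contains a short vector that dominates a cheap noise in all coordinates.

**Lemma 4** *Let $\ell(y)=k$ and $\tau\ge1$. There exist $b\in\mathbb R^n$ with $\operatorname{sign}(b)=y$ and $S\succ0$ such that*

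$$
b^\top Qb\le2k,\qquad S_{ii}\le 2b_i^2/\tau\ \text{ for all }i,\qquad D(S)\le ke^{15\tau}.
$$

The next two lemmas handle class balance for an admissible pair with $\beta>0$.

**Lemma 5** *Let $(M,S)$ satisfy the constraints in (1) and (2). Then $0\preceq M'\preceq M$, and vectors $v_i'$ with Gram matrix $M'$ satisfy:*

1. *$\|v_i'\|_2^2\ge\delta t^2S_{ii}/2$ for every $i$;*
2. *for no $j$ is the set $\{i\mid\angle(v_i',v_j')\le1/8\}$ large.*

**Lemma 6** *If $M'$ is as in Lemma 5 and $u\sim\mathcal N(0,M')$, then $\operatorname{sign}(u)$ is $(\beta/2-\delta)$-balanced with probability at least $\delta/800$.*

To state the main theorems, define

$$
\psi(R):=\frac{R^{2/3}}{(\ln(eR))^{1/3}}\quad(R\ge1),\qquad K(r):=\frac{n}{r^{3/2}\sqrt{\ln r}}\quad(r\ge2),
$$

and put $\psi(R):=1$ for $R<1$.

**Theorem 7 (Cube-Root Theorem)** *For every admissible pair there is a constant $C$ such that, with probability at least $0.9$, Algorithm 1 returns in polynomial time a $\beta'$-balanced partition $y$ with*

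$$
\ell(y)\le C\,\ell^*_\beta\;\psi(n/\ell^*_\beta).
$$

*In particular, if $\ell^*_\beta=\varepsilon n$ with $\varepsilon\le1$, then $\ell(y)\le Cn(\varepsilon/\ln(e/\varepsilon))^{1/3}$.*

The cube root arises from balancing the signal cost $t^2k/\tau$ against the $n/t$ uncertain labels. Lemma 4 permits $\tau$ of order $\ln(n/k)$, which gives the logarithm.

The ratio in Theorem 7 is worst when $\ell_\beta^*$ is small. In that case the best orthant is large enough to be found by sampling, and the two methods combine as follows.

**Theorem 8** *For every admissible pair and every $r\ge2$, an $r$-approximation can be found in time $e^{O(K(r))}\,\mathrm{poly}$. In particular, an $O(n^{2/3}/\ln n)$-approximation can be found in polynomial time.*

## 5. Optimality

In this section, we show that neither the bounds above nor the factor two in the balance can be improved.

### 5.1 Assumptions

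The problem *Gap-3SAT$(\eta)$* is to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses. It is NP-hard for some $\eta>0$ (Arora et al., 1998). The randomized *gap exponential time hypothesis* (Gap-ETH) asserts that, for some $\eta,\zeta>0$, no bounded-error algorithm solves it in time $O(2^{\zeta m})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

We also use the following theorem of Guruswami and Raghavendra (2009). For every $\varepsilon>0$, given labeled examples in $\{-1,+1\}^d$, it is NP-hard to distinguish whether some halfspace agrees with at least a $1-\varepsilon$ fraction of them, or every halfspace agrees with at most a $1/2+\varepsilon$ fraction.

### 5.2 Theoretical Results

A single reduction gives all the matching lower bounds.

**Lemma 9** *For every $\eta\in(0,1)$ there are $c_1,R_0>0$ with the following property. From a 3-CNF formula with $m$ clauses and an integer $R\ge R_0$, one can construct a matrix $Q$ of size $n=8Rm$, in time polynomial in $n$, such that:*

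1. *if the formula is satisfiable, then $\ell^*_{1/2}\le24m$;*
2. *if every assignment violates at least $\eta m$ clauses, then $\ell^*_0\ge c_1m\,\psi(R)$.*

The cheap partition in the first case is perfectly balanced, while all partitions are expensive in the second. The next two theorems therefore apply to every pair $(\beta,\beta')$.

**Theorem 10** *There is $c>0$ such that, for every sufficiently small constant $\varepsilon>0$, it is NP-hard to distinguish*

$$
\ell^*_{1/2}\le\varepsilon n\qquad\text{from}\qquad \ell^*_0\ge cn\left(\frac{\varepsilon}{\ln(1/\varepsilon)}\right)^{1/3}.
$$

*Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $n^{2/3-\varepsilon}$-approximation.*

Thus the volume itself is NP-hard to approximate within some factor $e^{\Omega(n)}$, which explains our use of the logarithmic scale.

**Theorem 11 (Optimal Ratio Theorem)** *Assume randomized Gap-ETH.*

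1. *There is no polynomial-time $o(n^{2/3}/\ln n)$-approximation.*
2. *There is $c>0$ such that, for every nondecreasing, polynomial-time computable $r=r(n)\ge2$ with $r=o(n^{2/3}/\ln n)$, no $r$-approximation algorithm runs in time $e^{cK(r)}\,\mathrm{poly}$.*

**Theorem 12 (Balance Threshold Theorem)** *Let $\beta/2<\beta'\le\beta\le1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $n^q$-approximation for any constant $q$.*

## 6. Related Works

### 6.1 Large Volume Methods

El-Yaniv et al. (2008) and Niu et al. (2013, 2014) optimize spectral surrogates and prove error bounds for them. They do not compare the volume of the output with the maximum. Graepel et al. (2000) estimate version-space volumes by sampling in order to choose labels. For our unconstrained problem, sampling alone gives the easy ratio $O(n/\ln n)$. Borgwardt and Happach (2017) study a different volume of a clustering, that of a normal cone of a partition polytope.

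### 6.2 Margins and Halfspace Cuts

The closest algorithmic work is by Karnin et al. (2012) on maximum margin clustering. They show that a partition with margin $\theta$ is produced by a random hyperplane with probability $n^{-O(1/\theta^2)}$. They also use a Gaussian combination of hyperplanes to retain part of the margin on most samples. The signal part of (1) follows this idea and the relaxation of Luo et al. (2007). A margin bound only gives a lower bound on the volume, however. Competing with the true maximum requires a converse, which Lemma 4 supplies.

The closest hardness result is by Khanna et al. (2026), who show that finding a balanced halfspace that cuts few given pairs of points is NP-hard. Our clause gadget is of the same kind as their pair gadgets. Lemma 9 fills the segment between each pair with noisy samples, and the resulting volume estimate produces the exponent $2/3$.

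### 6.3 Gaussian Orthants and Rounding

Bakshi (2026), building on an inequality of Mulgund, proves strong lower bounds on the probability of a specified Gaussian orthant. Those bounds do not address the search among orthants. Our rounding descends from Goemans and Williamson (1995). Measuring a shifted Gaussian by its divergence from a prior is familiar from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2003). The spreading step is a one-direction rescaling in the spirit of Forster (2002).

## 7. Conclusions

We determined how well the exact MVC objective can be optimized, both as a function of the optimum and as a function of the running time. We also located the threshold $\beta/2$ at which class balance makes the problem inapproximable.

The results are theoretical: the constants are large, and we report no experiments. The lower bounds concern general $Q$, so graph Laplacians may allow better ratios. The optimal ratio at the boundary $\beta'=\beta/2$ and the multi-way problem remain open.

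## Appendix A. Proofs of Results in Section 4

### A.1 Proof of Lemma 3

Write $h=u+z$ as in Section 3.1, and let $q_u$ be the law of $\operatorname{sign}(h)$ given $u$. Let $H$ denote entropy and $H_2$ binary entropy, both in nats. Data processing and subadditivity of entropy give

$$
\begin{aligned}
\mathbb E[\ell(\operatorname{sign}h)\mid u]&=\mathrm{KL}(q_u\|\mathcal P)+H(q_u)\\
&\le\tfrac12u^\top Qu+D(S)+\sum_iH_2\big(\Phi(-|u_i|/\sqrt{S_{ii}})\big).
\end{aligned}
$$

We have $H_2(p)\le2\sqrt p$ and $\Phi(-|x|)\le\frac12e^{-x^2/2}$. The density of $u_i/\sqrt{S_{ii}}$ is at most $1/(t\sqrt{2\pi})$. Hence each summand has expectation at most

$$
\frac1{t\sqrt{2\pi}}\int_{\mathbb R}\sqrt2\,e^{-x^2/4}\,\mathrm dx=\frac2t.
$$

Finally, $\mathbb E\,u^\top Qu=\operatorname{tr}(QM)$. ■

### A.2 Proof of Lemma 4

*Step 1.* Let $\mu$ be $G$ conditioned on the orthant of $y$. Denote its mean by $b$ and its covariance by $S_0\succ0$, and put $\nu=\mathcal N(b,S_0)$. Clearly $\operatorname{sign}(b)=y$. The function $\ln(\mathrm d\nu/\mathrm dG)$ is quadratic, so it has the same mean under $\mu$ and $\nu$. Therefore

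$$
k=\mathrm{KL}(\mu\|G)=\mathrm{KL}(\mu\|\nu)+\tfrac12b^\top Qb+D(S_0).\tag{4}
$$

All three terms are nonnegative, so each is at most $k$.

Put $Z_i=h_i/b_i$. Under $\mu$, this variable is positive with mean one. Its density is log-concave, since marginals preserve log-concavity (Prékopa, 1973). A nonnegative variable with a log-concave density satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ (Barlow et al., 1963). Hence $[S_0]_{ii}\le b_i^2$.

*Step 2.* Build an ordered set $J$ greedily. As long as some $Z_j$ has conditional variance greater than $1/\tau$ under $\nu$, given the variables already chosen, append $j$. We claim that

$$
|J|\le4k/\theta,\qquad\text{where }\theta:=\Phi(-2\sqrt\tau-2).\tag{5}
$$

Let $f$ equal $0$ on $(-\infty,0]$, $e^\theta$ on $(0,2]$, and $1$ on $(2,\infty)$. Consider $Z\sim\mathcal N(\xi,\sigma^2)$ with $\sigma^2>1/\tau$.

- If $\xi\le2+2\sigma$, then $\Pr(Z\le0)\ge\theta$, so $\mathbb Ef(Z)\le(1-\theta)e^\theta\le1$.
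- Otherwise $\Pr(Z\le2)\le\Phi(-2)<1/8$, so $\mathbb Ef(Z)\le1+(e^\theta-1)/8\le e^{\theta/4}$.

Put $W=\prod_{j\in J}f(Z_j)$. Successive conditioning gives $\mathbb E_\nu W\le e^{\theta|J|/4}$. Under $\mu$, each $Z_j$ is positive and, by Markov's inequality, at most $2$ with probability at least $1/2$. The Gibbs variational inequality and (4) now yield

$$
\theta|J|/2\le\mathbb E_\mu\ln W\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu W\le k+\theta|J|/4,
$$

which proves (5).

*Step 3.* Write $S_0=S_1+S_2$, where $S_2$ is the conditional covariance of $h$ given $(h_j)_{j\in J}$ under $\nu$. Put $S=S_1/\tau+S_2$. The stopping rule gives $[S_2]_{ii}\le b_i^2/\tau$, and Step 1 gives $[S_1]_{ii}\le b_i^2$. Thus $S_{ii}\le2b_i^2/\tau$.

The matrix $S_0^{-1/2}S_1S_0^{-1/2}$ is an orthogonal projection of rank $|J|$, so $\det S=\tau^{-|J|}\det S_0$. Since $S\preceq S_0$,

$$
D(S)\le D(S_0)+\tfrac12|J|\ln\tau\le k\left(1+2\theta^{-1}\ln\tau\right).
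$$

Lastly, $\theta\ge(2\pi)^{-1/2}e^{-(2\sqrt\tau+3)^2/2}\ge e^{-14\tau}$ and $1+2\ln\tau\le e^\tau$. Hence $D(S)\le ke^{15\tau}$. ■

### A.3 Proof of Lemma 5

The case $\phi\ge\pi/4$ is immediate. Otherwise let $T$ be the large set defining $\phi$, with center $j$. Put $e=v_j/\|v_j\|_2$ and $\rho=\tan\phi<1$. Write $v_i=a_ie+w_i$ with $w_i\perp e$. Then $M'$ is the Gram matrix of

$$
v_i'=\rho a_ie+w_i,
$$

and $0\preceq M'\preceq M$. Every $l\in T$ has $a_l>0$ and $\|w_l\|_2\le\rho a_l$.

Fix $i$, and use (2) with the sign of $a_i$ (either sign if $a_i=0$). Indices outside $T$ contribute at most $(\beta-\delta)nt^2S_{ii}$. Hence some $l\in T$ has $d^\pm_{il}(M)\ge\delta t^2S_{ii}$. Taking $s=|a_i|/a_l$ in the definition of $d^\pm_{il}$ gives

$$
\delta t^2S_{ii}\le\|w_i-(a_i/a_l)w_l\|_2^2\le(\|w_i\|_2+\rho|a_i|)^2\le2\|v_i'\|_2^2.
$$

This is the first property. With $i=j$, it also shows that $\rho>0$.

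Suppose that $T'=\{i\mid\angle(v_i',v'_{j'})\le1/8\}$ is large for some $j'$. Since $\alpha>1/2$, it meets $T$, whose members satisfy $\angle(v_l',e)\le\pi/4$. Hence every $i\in T'$ satisfies $\angle(v_i',e)\le\pi/4+1/4<\pi/3$.

Consider central projection from the unit sphere to its tangent plane at $e$. It is $4$-Lipschitz on the cap of radius $\pi/3$, and its inverse is $1$-Lipschitz. The points $p_i=w_i/(\rho a_i)$ therefore satisfy $\|p_i-p_{j'}\|_2\le1/2$ for $i\in T'$. As $v_i$ is a positive multiple of $e+\rho p_i$,

$$
\angle(v_i,v_{j'})\le\rho/2<\phi\qquad\text{for all }i\in T'.
$$

This contradicts the minimality of $\phi$. ■

### A.4 Proof of Lemma 6

Let $u'$ be an independent copy of $u$, and put $u(\theta)=u\cos\theta+u'\sin\theta$. Almost surely, coordinate $i$ changes from positive to negative at exactly one point $\theta_i$ of the circle. Call $(i,j)$ a *far pair* if $\omega:=\angle(v_i',v_j')>1/8$, and put $\lambda=\delta/60$.

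*Step 1.* For a far pair, $\theta_i$ and $\theta_j$ are within distance $\lambda$ with probability at most $14\lambda$. This event is impossible if $\omega=\pi$. Otherwise the normalized planar vectors $(u_i,u_i')$ and $(u_j,u_j')$ can be written as $g$ and $g\cos\omega+\xi\sin\omega$, with independent standard Gaussian $g,\xi\in\mathbb R^2$. In a frame whose first axis is along $g$, the event implies

$$
|\xi_2|\le(\|g\|_2\cot\omega+\xi_1)\tan\lambda\le(8\|g\|_2+|\xi_1|)\tan\lambda.
$$

Bounding the density of $\xi_2$ shows that this has probability at most $(8+2/\pi)\tan\lambda\le14\lambda$.

*Step 2.* By Markov's inequality, with probability at least $1/2$, fewer than $\delta n^2/2$ ordered far pairs are within distance $\lambda$. On this event, no closed arc of length at most $\lambda$ contains $(\alpha+\delta)n$ of the $\theta_i$. Indeed, by Lemma 5, each of those more than $n/2$ indices would have more than $\delta n$ far partners in the arc.

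*Step 3.* Put $\beta_1=\beta/2-\delta$. The number of positive coordinates of $u(\theta)$ is piecewise constant. Call an open piece *high* if this number exceeds $(1-\beta_1)n$, and *low* if it is below $\beta_1n$. All other pieces are $\beta_1$-balanced.

Since $u(\theta+\pi)=-u(\theta)$, either all pieces are balanced, or some high piece is followed by a low piece with only balanced pieces in between. In the latter case, the closed arc between them contains more than $(1-2\beta_1)n=(\alpha+\delta)n$ of the $\theta_i$. On the event of Step 2, that arc is longer than $\lambda$.

For a uniform $\theta$, the sign of $u(\theta)$ is thus $\beta_1$-balanced with probability at least $\lambda/(4\pi)\ge\delta/800$. The vector $u(\theta)$ has the same law as $u$. ■

### A.5 Proof of Theorem 7

*Step 1: the optimal value.* Put

$$
k=\ell^*_\beta,\qquad R=\max\{1,n/k\},\qquad\tau=1+\tfrac1{30}\ln R,\qquad t=\lfloor(R\tau)^{1/3}\rfloor.
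$$

Since $\tau\le R\le n/\ln2$, we have $1\le t\le n$. Apply Lemma 4 to an optimal $\beta$-balanced $y$, and set $M=2t^2bb^\top/\tau$. Then $M_{ii}\ge t^2S_{ii}$. Moreover, $d^+_{ij}(M)=M_{ii}$ when $y_i\ne y_j$, and $d^-_{ij}(M)=M_{ii}$ when $y_i=y_j$, so (2) holds. The value is

$$
U_t(M,S)\le\frac{2t^2k}\tau+ke^{15\tau}+\frac{2n}t\le\frac{6kR^{2/3}}{\tau^{1/3}}+e^{15}k\sqrt R=O(k\psi(R)).
$$

As $k\ge\ln2$, the triple kept by the algorithm also has value $U=O(k\psi(R))$.

*Step 2: rounding.* Now let $(t,M,S)$ be that triple. For $\beta=0$, Lemma 3 and Markov's inequality give the cost bound.

For $\beta>0$, write $h=\sqrt B\,u+z$ with independent $u\sim\mathcal N(0,M')$ and $z\sim\mathcal N(0,S)$. Lemma 5 gives $BM'_{ii}\ge L^2t^2S_{ii}$ and $M'\preceq M$. Hence Lemma 3 gives $\mathbb E\,\ell(\operatorname{sign}h)\le BU$.

The signs of $h_i$ and $u_i$ differ with probability at most $\pi^{-1}\arctan(1/L)\le1/L$. So more than $\delta n$ signs differ with probability at most $1/(L\delta)=\delta/1600$. By Lemma 6 and $\beta'=\beta/2-2\delta$, each draw is accepted with probability at least $\delta/1600$. The expected number of draws is therefore at most $1600/\delta$, and the expected cost of the output is at most $1600BU/\delta$. Markov's inequality applies to both.

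*Step 3: solving the program.* The point $S=I_n/\operatorname{tr}Q$, $M=2t^2S$ is strictly feasible, and its value $U_0$ is polynomial in the input length. Any point of value at most $U_0+1$ has $\operatorname{tr}(QM)\le2U_0+2$. At such a point, every eigenvalue $x$ of $QS$ satisfies $x-1-\ln x\le2U_0+2$.

We may thus restrict to $\|M\|\le2^{\mathrm{poly}}$ and $2^{-\mathrm{poly}}I_n\preceq S\preceq2^{\mathrm{poly}}I_n$. The infimum defining $d^\pm_{ij}$ is attained at $s=\max\{0,\pm M_{ij}\}/M_{jj}$, which gives a separation oracle for (2). The ellipsoid method (Grötschel et al., 1988) then finds a feasible point within additive error one in polynomial time. Gaussian signs can be sampled within total variation error $\varepsilon$ in time polynomial in the input length and $\ln(1/\varepsilon)$. ■

### A.6 Proof of Theorem 8

Let $C\ge2$ be the constant of Theorem 7. If $r<C$, then $K(r)=\Omega(n)$, and we can estimate all $2^n$ volumes. Assume $r\ge C$, and put $k_0=C^3K(r)$.

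Draw $O(ne^{k_0})$ samples from $G$, and let $\widehat{\mathcal P}$ be the empirical law of their signs. By Bernstein's inequality and a union bound, with probability at least $0.99$,

$$
|\widehat{\mathcal P}(y)-\mathcal P(y)|\le\tfrac1{10}\max\{\mathcal P(y),e^{-k_0}\}\qquad\text{for all }y.
$$

Let $\hat y$ be the most frequent $\beta$-balanced partition, and put $p^*=e^{-\ell^*_\beta}$.

If $\widehat{\mathcal P}(\hat y)\ge0.9e^{-k_0}$, return $\hat y$. In this case $p^*\ge0.8e^{-k_0}$, so the error on each $\beta$-balanced partition is at most $p^*/8$. Hence $\mathcal P(\hat y)\ge3p^*/4$ and $\ell(\hat y)\le2\ell^*_\beta$.

Otherwise $\ell^*_\beta>k_0$, and we run Algorithm 1. Put $R=n/\ell^*_\beta$ and $R_r=r^{3/2}\sqrt{\ln r}$, so that $R<R_r/C^3$. If $R\le1$, the ratio is at most $C\le r$. If $R>1$, we use that $\psi(x)/x^{1/3}$ is nondecreasing on $[1,\infty)$ and that $\psi(R_r)\le r$. The ratio is then at most

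$$
C\psi(R)\le C(R/R_r)^{1/3}\psi(R_r)\le r.
$$

Finally, $K(n^{2/3}/\ln n)=O(\ln n)$. ■

## Appendix B. Proofs of Results in Section 5

Each orthant of $\mathcal H_Q$ is a convex body with a membership oracle and with inner and outer balls of polynomial bit length. Its volume can therefore be estimated to any fixed relative accuracy in randomized polynomial time (Dyer et al., 1991). Hence an approximation algorithm decides any gap that exceeds its ratio by a factor of two: we run it and estimate the cost of its output.

### B.1 Proof of Lemma 9

*Step 1: construction.* Assume that each clause has three literals, with repetitions allowed. Number the variables that occur as $1,\ldots,d$. Let $\Delta_v\ge1$ be the number of occurrences of variable $v$, and put $\Delta_0=m$. Then $\sum_{v=0}^d\Delta_v=4m$.

For $w=(w_0,\ldots,w_d)$, associate with each clause a vector $z=(z_0,z_1,z_2,z_3)$. Here $z_0=w_0$, and $z_j$ is $w_v$ or $-w_v$ according as the $j$-th literal is variable $v$ or its negation. Thus

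$$
E(w):=\sum_{v=0}^d\Delta_vw_v^2=\sum_{\text{clauses}}\|z\|_2^2.
$$

Give each clause four pairs $(a,b)$ of linear forms:

$$
(2z_j-z_0,\ 2z_j+z_0)\quad(j=1,2,3),\qquad(z_0,\ 3z_0+2z_1+2z_2+2z_3).
$$

Every pair satisfies $|b-a|\le4\|z\|_2$. For each pair, take the $2R$ forms

$$
\pm\big(a+(s/R)(b-a)\big),\qquad s=1,\ldots,R.
$$

Let $X$ be the matrix whose rows are these $n=8Rm$ forms. Its rows have $\ell_1$-norm at most $9$. Put

$$
\sigma^2=\frac1{8\lceil\log_2R\rceil},\qquad Q^{-1}=X\operatorname{diag}(\Delta)^{-1}X^\top+\sigma^2I_n.
$$

A sample from $G$ is then $Xw+\sigma\xi$, with independent $w_v\sim\mathcal N(0,1/\Delta_v)$ and $\xi\sim\mathcal N(0,I_n)$.

*Step 2: satisfiable formulas.* Let $x\in\{-1,+1\}^{d+1}$ encode a satisfying assignment, with $x_0=1$. At $w=x$, the two forms of each pair have the same sign and absolute value at least one. Hence $|[Xx]_i|\ge1$ for all $i$. The partition $y=\operatorname{sign}(Xx)$ is perfectly balanced, because the rows come in opposite pairs.

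If $\|w-x\|_\infty\le1/18$, then $y_i[Xw]_i\ge1/2$ for all $i$. This condition on $w$ has probability at least

$$
\prod_{v=0}^d\frac{e^{-\Delta_v(19/18)^2/2}}{9\sqrt{2\pi}}\ge\prod_{v=0}^de^{-4\Delta_v}=e^{-16m}.
$$

Given such a $w$, the noise preserves all signs with probability at least

$$
\Phi\big(1/(2\sigma)\big)^n\ge\big(1-1/(2R)\big)^{8Rm}\ge e^{-8m}.
$$

Therefore $\ell(y)\le24m$.

*Step 3: formulas far from satisfiable.* Fix $w$ with $w_0\ne0$, and declare variable $v$ true when $w_v/w_0>0$. Suppose that all four pairs of a clause have $ab>0$. The first three give $|z_j/z_0|>1/2$, and the fourth gives $(z_1+z_2+z_3)/z_0>-3/2$. Then some $z_j/z_0$ is positive, so the clause is satisfied. Consequently, at least $\eta m$ clauses have a pair with $ab\le0$.

Put $T=(R\sigma)^{1/3}$, which is as large as we wish when $R_0$ is large. Suppose that $E(w)\le T^2m$. At most $\eta m/2$ clauses have $\|z\|_2^2>2T^2/\eta$. Hence at least $\eta m/2$ pairs satisfy both $ab\le0$ and $|b-a|\le6T/\sqrt\eta$.

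For such a pair, $a+\lambda(b-a)$ vanishes at some $\lambda\in[0,1]$. Its absolute value is therefore at most $\sigma$ on a subinterval of $[0,1]$ of length $\sigma\sqrt\eta/(6T)$. The number of points $s/R$ in that subinterval is at least

$$
\left\lfloor\frac{R\sigma\sqrt\eta}{6T}\right\rfloor=\left\lfloor\frac{\sqrt\eta\,T^2}6\right\rfloor\ge\frac{\sqrt\eta\,T^2}{12}.
$$

So at least $\eta^{3/2}T^2m/24$ coordinates satisfy $|[Xw]_i|\le\sigma$. Given $w$, each of them independently takes any prescribed sign with probability at most $\Phi(1)$.

The variable $E(w)$ is chi-squared with $d+1\le4m$ degrees of freedom, so $\mathbb E\,e^{E(w)/4}\le4^m$. For every $y$, it follows that

$$
\mathcal P(y)\le4^me^{-T^2m/4}+\Phi(1)^{\eta^{3/2}T^2m/24}\le e^{-cT^2m},
$$

where $c>0$ depends only on $\eta$. Since $T^2=(R\sigma)^{2/3}=\Theta(\psi(R))$, the lemma follows. ■

### B.2 Proof of Theorem 10

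Apply Lemma 9 with $R=\lceil3/\varepsilon\rceil$. Then $24m\le\varepsilon n$, whereas

$$
c_1m\psi(R)=\frac{c_1n}{8(R\ln(eR))^{1/3}}=\Omega\big(n(\varepsilon/\ln(1/\varepsilon))^{1/3}\big).
$$

For the second statement, take $R=m^q$ with a constant integer $q$. The gap is $n^{2q/(3q+3)-o(1)}$, which exceeds $2n^{2/3-\varepsilon}$ when $q$ and $m$ are large. ■

### B.3 Proof of Theorem 11

For the first statement, take $R=2^{\lceil am\rceil}$ with a small constant $a>0$. Then $\ln n=\Theta(m)$, and the gap in Lemma 9 is

$$
\Omega\big((n/m)^{2/3}/(\ln n)^{1/3}\big)=\Omega(n^{2/3}/\ln n),
$$

with constants depending on $a$. A polynomial-time $o(n^{2/3}/\ln n)$-approximation would thus solve Gap-3SAT$(\eta)$ in time $2^{O(am)}$ for every $a>0$. This contradicts Gap-ETH.

For the second statement, let $R\ge R_0$ be the least power of two with $c_1\psi(R)\ge50\,r(8Rm)$. It exists because $r(n)=o(n^{2/3}/\ln n)$. An $r$-approximation then decides the instance of Lemma 9.

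Minimality of $R$ and monotonicity of $r$ give $\psi(R)=O(r(n))$. Hence $R=O(r^{3/2}\sqrt{\ln r})$ and $K(r)=O(m)$, with constants independent of the function $r$. The assumption on $r$ also gives $\ln n=o(K(r))=o(m)$. A running time of $e^{cK(r)}\mathrm{poly}$ would therefore solve Gap-3SAT$(\eta)$ in time $e^{O(cm)+o(m)}$. This is impossible for small $c$. ■

### B.4 Proof of Theorem 12

We may take $q$ to be a positive integer. Choose $\varepsilon>0$ with $(1/2+3\varepsilon)\beta<\beta'$. Take an instance $(x_i,\lambda_i)_{i=1}^N$ of the halfspace problem in Section 5.1, with labels $\lambda_i\in\{-1,+1\}$. Repeating examples, we may assume that $N$ is large.

Put $n=\lfloor N/\beta\rfloor\ge2N$ and $F=\lceil\varepsilon N\rceil$. Let $w\in\mathbb R^{d+1}$, $w_0\in\mathbb R$ and $\xi\in\mathbb R^n$ be independent standard Gaussians. Let $Q^{-1}$ be the covariance of the vector consisting of

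- $N$ *example* coordinates $\lambda_i\langle w,(x_i,1)\rangle+\sigma\xi_i$;
- $n-N-F$ *block* coordinates $w_0+\sigma\xi_i$;
- $F$ *free* coordinates $\xi_i$.

The rational number $\sigma>0$ is chosen below.

Suppose that some halfspace agrees with at least $(1-\varepsilon)N$ examples. Shifting its threshold slightly, we may assume that no example lies on its boundary. Standard bounds for linear inequalities then give an integer vector $w^*$ of polynomial bit length that produces the same signs. These signs are constant on a ball of radius $2^{-\mathrm{poly}}$ around $w^*/\|w^*\|_2$.

Give the example coordinates these signs and make the block negative. Choose the free signs so that exactly $N$ coordinates are positive. This partition is $\beta$-balanced. Given $w$ in the ball and $w_0<0$, each coordinate independently has the required sign with probability at least $1/2$. Hence $\ell^*_\beta\le P$, where the integer $P$ is a fixed polynomial in the size of the halfspace instance and does not depend on $\sigma$.

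Suppose instead that every halfspace agrees with at most $(1/2+\varepsilon)N$ examples. Each noiseless example or block coordinate has variance at least one. So, except with probability at most $n\sigma$, the noise changes none of their signs. The block then lies in one cluster. Applying the assumption to $w$ and $-w$, the other cluster has size at most

$$
(1/2+\varepsilon)N+F<\beta'n.
$$

Every $\beta'$-balanced partition therefore has probability at most $n\sigma$. With $\sigma=3^{-2n^qP}/n$, which has polynomial bit length, its cost exceeds $2n^qP$. An $n^q$-approximation would distinguish the two cases. ■
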